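# Parameter-Free Prox-Level Sliding for Unknown Piecewise-Smooth Function-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex function-constrained optimization under quadratic growth, where the objective and the constraint consist of $k_f$ and $k_{\mathcal G}$ unknown smooth pieces. Given a bundle size $B\ge k_f+k_{\mathcal G}$, the method of Lin and Zhang has leading oracle complexity $O\big(B(1+\sqrt{\lambda(L_f+L_{\mathcal G})/\mu})\log(1/\varepsilon)\big)$, where $\lambda\ge1$ is the multiplier norm. We reduce this to
$$O\Big(\big(k_f+k_{\mathcal G}+k_f\sqrt{L_f/\mu}+k_{\mathcal G}\sqrt{\lambda L_{\mathcal G}/\mu}\,\big)\log(1/\varepsilon)\Big).$$
Our method is anytime, returns a verifiable certificate, and needs no problem parameter, not even a bound on the number of pieces. When the two oracles have different prices, each part of the bound is charged at the price of its own oracle. We also prove that no deterministic method attains both individual call counts without side information.

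## 1 Introduction

Consider the problem
$$f^*=\min_{x\in X} f(x)\quad\text{subject to}\quad \mathcal G(x):=\max_{1\le i\le m}g_i(x)\le0. \tag{1.1}$$
Here $X$ is a closed convex subset of a Euclidean space, all functions are convex, and the solution set $X^*$ is nonempty. A point $x\in X$ is *$\varepsilon$-optimal* if $\max\{f(x)-f^*,\mathcal G(x)\}\le\varepsilon$.

Following Lin and Zhang [1], we assume that $f$ and $\mathcal G$ are piecewise smooth (PWS) with unknown pieces and constants $(k_f,L_f)$ and $(k_{\mathcal G},L_{\mathcal G})$. We also assume quadratic growth (QG):
$$E(x):=f(x)-f^*+\gamma[\mathcal G(x)]_+\ \ge\ \tfrac{\mu}{2}\operatorname{dist}^2(x,X^*)\qquad(x\in X). \tag{1.2}$$
In [1], $\gamma=2\lambda$, where $\lambda=\|\lambda^*\|_1\ge1$ is the least norm of an optimal multiplier, and $\mu=\mu^*$ is the best modulus.

The main result of [1], Theorem 5.2, concerns Restarted Penalty APEX. Given a bundle size $B\ge k_f+k_{\mathcal G}$ and an estimate $\hat\mu_1>\mu^*$, that method finds an $\varepsilon$-optimal point in
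$$O(1)\,B\Big(1+\sqrt{\lambda(L_f+L_{\mathcal G})/\mu^*}\Big)\log(1/\varepsilon) \tag{1.3}$$
oracle calls, apart from terms independent of $\varepsilon$. This guarantee has two limitations.

**The number of pieces must be supplied.** If $B$ is too small, (1.3) does not apply. If $B$ is too large, the bound grows in proportion. The unconstrained PWS results in [2, 3, 4] have the same requirement.

**The difficulties of the two functions multiply.** In (1.3), the objective's curvature is multiplied both by the multiplier and by the number of constraint pieces. For a smooth objective with $m$ unknown affine constraints, the coefficient of $\log(1/\varepsilon)$ is $m(1+\sqrt{\lambda L_f/\mu^*})$.

> *Can a method that knows no problem parameter pay for the objective and the constraint separately?*

We show that it can. Our contributions are the following.

1. **Sliding over unknown pieces.** Section 3 gives a level test with a separate call budget for each function. Whether a budget suffices does not depend on the other function. The test selects its own bundle sizes at a constant-factor cost.

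2. **An anytime, parameter-free method.** Define
$$T_f=k_f\big(1+\sqrt{L_f/\mu}\big),\qquad T_{\mathcal G}=k_{\mathcal G}\big(1+\sqrt{\gamma L_{\mathcal G}/\mu}\big). \tag{1.4}$$
For any oracle prices $c_f,c_{\mathcal G}$, Theorem 5.1 gives leading cost $O((c_fT_f+c_{\mathcal G}T_{\mathcal G})\log(1/\varepsilon))$. With unit prices, the coefficient in the example above falls to $m+\sqrt{L_f/\mu^*}$.

3. **Limits of separation.** Both square roots in (1.4) are necessary. Knowing the ratio $T_f/T_{\mathcal G}$ suffices to attain both individual call counts. Theorem 6.1 shows that this is impossible for deterministic methods without side information.

**Table 1.** Worst-case bounds under the assumptions of [1].

| Method | Must be supplied | Coefficient of $\log(1/\varepsilon)$ |
|---|---|---|
| Idealized Penalty APEX [1, Thm. 3.2] | $f^*$, $\lambda$, $B\ge k_f+k_{\mathcal G}$ | $B\big(1+\sqrt{(L_f+\lambda L_{\mathcal G})/\mu^*}\big)$ |
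| Restarted Penalty APEX [1, Thm. 5.2] | $\hat\mu_1>\mu^*$, $B\ge k_f+k_{\mathcal G}$ | $B\big(1+\sqrt{\lambda(L_f+L_{\mathcal G})/\mu^*}\big)$ |
| Algorithm 3 | nothing | $k_f\big(1+\sqrt{L_f/\mu^*}\big)+k_{\mathcal G}\big(1+\sqrt{\lambda L_{\mathcal G}/\mu^*}\big)$ |

### 1.1 Related work

**Bundle methods for unknown pieces.** Zhang and Sra [4] proved linear convergence of a level method by pairing queries that fall in the same piece. Lin and Zhang [2] accelerated this argument by freezing the averaging point within Lan's prox-level method [5], and later treated proximal bundle methods [3]. Lemma 3.2 uses both ideas. Our certificate adapts the normalized Wolfe certificates of [1, 4]. Jiang, Tang and Zhang [6] adapt to unknown growth and Hölder smoothness without function constraints.

**Smooth constraints and sliding.** Zhang and Lan [7] and Zoll and Grimmer [8] obtain optimal rates for smooth constrained problems. They use a joint oracle for all functions, and their linear rates require a convexity modulus. Separating the oracle counts of two summands is the idea of gradient sliding, due to Lan [9] and Lan and Ouyang [10]. Wu, Ouyang, Zhang and Luo [11] give a parameter-free version. These works do not exploit unknown pieces. Scheduling parameter guesses with summable weights, as we do in Section 5, is a known device; see [12].

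### 1.2 Outline

Section 2 states the assumptions. Sections 3, 4 and 5 develop the level test, the certificate and the restarted method. Section 6 contains the lower bounds.

### 1.3 Notation

Norms are Euclidean unless marked, $[a]_+=\max\{a,0\}$, and $\mathcal B(y,R)$ is the closed ball with center $y$ and radius $R$. We write $\log$ for $\log_2$. The notation $O(\cdot)$ hides absolute constants only.

## 2 Preliminaries

**Definition 1 (PWS).** An oracle for a convex function $h:X\to\mathbb R$ returns, at $q\in X$, a *cut* $\ell_h(\cdot;q)$. This is a continuous convex minorant of $h$ with $\ell_h(q;q)=h(q)$. We call $h$ *$(k,L)$-PWS* if $X$ is covered by $k$ sets, called pieces, such that
$$h(x)-\ell_h(x;q)\le\tfrac L2\|x-q\|^2\quad\text{whenever $x$ and $q$ lie in a common piece.} \tag{2.1}$$

With subgradient linearizations as cuts, this is the definition in [1]. Convex cuts also cover the Jacobian oracle. If every $g_i$ is $L$-smooth and all gradients are returned, the maximum of the $m$ linearizations is a cut for $\mathcal G$ with $k=1$.

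**Assumption 1.** The function $f$ is $(k_f,L_f)$-PWS and $\mathcal G$ is $(k_{\mathcal G},L_{\mathcal G})$-PWS.

**Assumption 2.** Inequality (1.2) holds for some $\gamma,\mu>0$. We call any such $(\gamma,\mu)$ a *growth pair*.

Both functions are suprema of their cuts, so they are lower semicontinuous and $X^*$ is closed. Since $E\ge0$,
$$f^*\le f(x)+\gamma[\mathcal G(x)]_+\qquad(x\in X). \tag{2.2}$$
As in [1], we count oracle calls and assume exact projections onto $X$ intersected with finitely many cut inequalities.

## 3 Prox-level sliding for two piecewise-smooth functions

Let $h_i$ be $(k_i,L_i)$-PWS for $i=1,2$. We test whether $h_1\le0$ and $h_2\le0$ can hold together in $X\cap\mathcal B(y,R)$. The inputs are a center $y\in X$, a radius $R>0$, tolerances $\delta_1,\delta_2>0$, and integer budgets $n_1\le n_2$ that are powers of two. Put $n=n_2$ and $D_i=n/n_i$, so $D_2=1$.

The test maintains three objects.

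**The localizer.** A set $Q$, initially $X$, collects the cuts. Throughout, $z$ denotes the projection of $y$ onto the current $Q$, and $\rho=\|z-y\|^2/R^2$.

**The track.** This is a list $u_1,\dots,u_t$ of past values of $z$. It defines $x_0=y$ and the averages
$$x_j=\frac1{j^2}\sum_{s=1}^j(2s-1)u_s,\qquad \bar u_{a,j}=\frac{j^2x_j-a^2x_a}{j^2-a^2}\qquad(0\le a<j\le t).$$
Note that $\bar u_{a,j}$ is a convex combination of $u_{a+1},\dots,u_j$.

**One window for each function.** The command $\mathrm{Open}_i(B)$ closes the current window for $h_i$ and opens a new one. The new window has size $B_i=B$, anchor $a_i=t$ and end $b_i=t+BD_i$. It records $\rho_i=\rho$ and starts with no rejections.

The command $\mathrm{Probe}_i(u)$ calls the oracle of $h_i$ at
$$q=\frac{a_i^2x_{a_i}+(b_i^2-a_i^2)u}{b_i^2}. \tag{3.1}$$
It *accepts* if $b_ih_i(q)\le n\delta_i$. Otherwise it *rejects* and replaces $Q$ by $\{x\in Q:\ell_{h_i}(x;q)\le0\}$. If this makes $Q\cap\mathcal B(y,R)$ empty, the whole test returns **Empty** at once.

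**Algorithm 1 (Sliding level test).** Set $t=0$ and $Q=X$, and execute $\mathrm{Open}_1(1)$ and $\mathrm{Open}_2(1)$. Repeat the following steps.

1. Run $\mathrm{Probe}_2(z)$. If it accepts, increase $t$ by one and set $u_t=z$.
2. If step 1 accepted and $D_1$ divides $t$, run $\mathrm{Probe}_1(\bar u_{t-D_1,t})$.
   - If it rejects, delete the last $D_1$ entries of the track and decrease $t$ by $D_1$.
   - If it accepts and $t=n$, return **Point** $x_n$.
3. For $i=1,2$, apply the first applicable rule, if there is one.
   - (a) If $t=b_i$, execute $\mathrm{Open}_i(1)$.
   - (b) If the window has $B_i$ rejections and $\rho-\rho_i\ge B_i/n_i$, execute $\mathrm{Open}_i(1)$.
   - (c) If the window has $B_i$ rejections, return **Short**$_i$ when $B_i=n_i$, and otherwise execute $\mathrm{Open}_i(2B_i)$.
   - (d) If $t<a_i$, execute $\mathrm{Open}_i(B_i)$.

**Proposition 3.1.** *Algorithm 1 stops after at most $7n_1$ calls to $h_1$ and $48n_2$ calls to $h_2$. Its answers have the following properties.*

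1. *After Empty, no $x\in X\cap\mathcal B(y,R)$ has both $h_1(x)\le0$ and $h_2(x)\le0$.*
2. *A returned point $x$ lies in $X$ and has $h_1(x)\le\delta_1$ and $h_2(x)\le\delta_2$.*
3. *If the answer is* Short$_i$ *and $n_i\ge2k_i$, then $\delta_i<8k_i^2L_iR^2/n_i^2$.*

The proof is in Subsection 3.1. Two features of the test explain the bound.

First, the length of a window grows together with the number of cuts it may collect. Doubling continues until the track or $\rho$ advances enough to pay for all the windows just tried. This removes the need to know $k_i$.

Second, a rejection by $h_1$ discards only a $1/n_1$ fraction of the full track. Hence $O(n_1)$ such rejections increase the work on $h_2$ by only a constant factor.

### 3.1 Detailed proofs

We begin with three observations.

**(O1)** If $D_1$ divides $t$ at the end of step 2, then $u_1,\dots,u_t$ are never deleted. Every window for $h_1$, and every window opened by rule (d), is opened either initially or in an iteration that ran $\mathrm{Probe}_1$. At those moments $D_1$ divides $t$. So none of these windows is closed by rule (d).

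**(O2)** At the start of each iteration, $a_i\le t<b_i$. The point $x_{a_i}$ is the same for all probes of a window. All entries beyond $a_i$ were appended after that window was opened.

**(O3)** The sets $Q$ are nested. If $z'$ is a later projection than $z$, the projection inequality gives
$$\|z'-z\|^2\le\|z'-y\|^2-\|z-y\|^2.$$
In particular, $\rho$ is nondecreasing, and it lies in $[0,1]$ until the test stops.

**Lemma 3.1.** *After each execution of step 2, and when a point is returned, every multiple $j\le t$ of $D_i$ satisfies*
$$j\,h_i(x_j)\le n\delta_i. \tag{3.2}$$

*Proof.* We use induction over iterations. The claim holds for $j=0$, and deletions preserve it. Let $j=t$ be a new multiple of $D_i$ that survives step 2. Write $a=a_i$ and $b=b_i$, so $a<j\le b$.

By (O2), the current window has accepted every block average $\bar u_{s-D_i,s}$ with $s=a+D_i,a+2D_i,\dots,j$. The points $u$ that pass the window's acceptance test form a convex set. Hence $\bar u_{a,j}$ passes it too. Let $q$ be the point (3.1) for $u=\bar u_{a,j}$, and let $\theta=(j^2-a^2)/(b^2-a^2)$. Then
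$$j^2x_j=(1-\theta)a^2x_a+\theta b^2q,\qquad j^2=(1-\theta)a^2+\theta b^2.$$
Convexity of $h_i$, the induction hypothesis at $a$, and concavity of the square root give
$$j^2h_i(x_j)\le(1-\theta)a^2h_i(x_a)+\theta b^2h_i(q)\le n\delta_i\big((1-\theta)a+\theta b\big)\le n\delta_i\,j.\qquad\square$$

**Lemma 3.2.** *If rule (c) is applied to a window for $h_i$ of size $B>k_i$, then $\delta_i<2L_iR^2B^2/n_i^2$.*

*Proof.* Among the $B$ rejections, two have query points $q,q'$ in the same piece. Let $u,u'$ be the probed points, with $u'$ the later one.

Both $u$ and $u'$ are convex combinations of projections that were current during this window. Rule (b) did not apply, so by (O3) these projections have pairwise squared distances at most $R^2B/n_i$. Taking convex hulls does not increase diameter. Therefore
$$\|u-u'\|^2\le R^2B/n_i. \tag{3.3}$$

The projections forming $u'$ all satisfy the cut $\ell=\ell_{h_i}(\cdot;q)$. For $i=2$ this is immediate. For $i=1$, it holds because each probed block is appended after the preceding $\mathrm{Probe}_1$. Thus $\ell(u')\le0$.

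Write $a=a_i$ and $b=b_i$. Convexity of $\ell$ and (3.2) give $b^2\ell(q')\le a^2h_i(x_a)\le n\delta_ia$. From (3.1), $b\|q'-q\|\le2(b-a)\|u'-u\|$. Since $u'$ was rejected, (2.1) yields
$$n\delta_ib<b^2h_i(q')\le n\delta_ia+2L_i(b-a)^2\|u'-u\|^2.$$
Subtract $n\delta_ia$ and divide by $n(b-a)$. The claim follows from $(b-a)/n=B/n_i$ and (3.3). $\square$

**Proof of Proposition 3.1.** Cuts are minorants, so $Q$ contains every point of $X$ with $h_1,h_2\le0$. This proves part 1. Part 2 is (3.2) with $j=n$.

Window sizes increase only through rule (c). So if Short$_i$ is returned, rule (c) has been applied at every size $1,2,4,\dots,n_i$. When $n_i\ge2k_i$, one of these sizes lies in $(k_i,2k_i]$. Lemma 3.2 then gives part 3.

It remains to count calls. Fix a finite initial part of the execution, and let $A_i$ and $J_i$ be the numbers of acceptances and rejections for $h_i$. Split the windows for $h_i$ into *series*, ending a series whenever rule (a) or (b) is applied.

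Within a series the sizes are $1,2,4,\dots$. By (O1), each size occurs at most once for $i=1$ and at most twice for $i=2$. A series whose last size is $B$ therefore contains at most $2B$ rejections for $i=1$, and at most $4B$ for $i=2$.

If a series ends by rule (a), its last window made at least $B$ acceptances. If it ends by rule (b), then $\rho$ increased by at least $B/n_i$ during that window. The last sizes of all finished series thus sum to at most $A_i+n_i$. The unfinished series has last size at most $n_i$. Hence
$$J_1\le2(A_1+2n_1),\qquad J_2\le4(A_2+2n_2).$$
Each acceptance for $h_1$ makes $D_1$ more entries permanent. So $A_1\le n_1$ and $J_1\le6n_1$. A $\mathrm{Probe}_1$ follows every $D_1$ acceptances for $h_2$. So $A_2\le D_1(A_1+J_1+1)\le8n_2$ and $J_2\le40n_2$. Every iteration makes a call, so the test terminates within the stated bounds. $\square$

## 4 A normalized Wolfe certificate without a penalty parameter

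The certificate of [1] is attached to a penalty coefficient. Keeping the two models apart lets us omit that coefficient.

**Definition 2.** Let $0<\eta\le1$, and let $y\in X$ satisfy $\mathcal G(y)\le\eta$. Let $\psi_f$ and $\psi_{\mathcal G}$ be maxima of finitely many cuts of $f$ and $\mathcal G$, with an empty maximum read as $-\infty$. These cuts form an *$\eta$-certificate* for $y$ if
$$\big\{x\in X\cap\mathcal B(y,\eta^2):\ \psi_f(x)\le f(y)-\eta^3,\ \ \psi_{\mathcal G}(x)\le[\mathcal G(y)]_+\big\}=\emptyset. \tag{4.1}$$

Checking (4.1) takes one projection and no problem parameter.

**Proposition 4.1.** *If $y$ has an $\eta$-certificate, then $f(y)-f^*\le\eta\max\{\eta^2,\operatorname{dist}(y,X^*)\}$. For every growth pair,*
$$E(y)\le2\gamma\eta+2\eta^3+2\eta^2/\mu.$$

### 4.1 Detailed proofs

**Proof of Proposition 4.1.** Let $x^*$ be the solution nearest to $y$. Set $\theta=\eta^2/\max\{\eta^2,\|y-x^*\|\}$ and $x=y+\theta(x^*-y)$. Then $x\in X\cap\mathcal B(y,\eta^2)$, and convexity gives $\mathcal G(x)\le[\mathcal G(y)]_+$. By (4.1),
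$$f(y)-\eta^3<f(x)\le f(y)-\theta(f(y)-f^*).$$
This is the first claim. Combining it with (1.2) gives
$$E(y)\le\gamma\eta+\eta^3+\eta\sqrt{2E(y)/\mu}\le\gamma\eta+\eta^3+\tfrac12E(y)+\eta^2/\mu,$$
which is the second. $\square$

## 5 Restarted prox-level sliding

Let an objective call cost $c_f>0$ and a constraint call cost $c_{\mathcal G}>0$. The default $c_f=c_{\mathcal G}=1$ counts calls. By rescaling and rounding, we may assume that both prices are integer powers of two and that the larger equals one.

Algorithm 2 attempts to produce a $2^{-S}$-certificate using the budgets
$$n_f=2^p/c_f,\qquad n_{\mathcal G}=2^p/c_{\mathcal G}.$$
Write $\mathrm{Test}(l,s)$ for Algorithm 1 applied to $f-l$ and $\mathcal G-s$, with these budgets and the current $y,R,\delta_f,\delta_{\mathcal G}$. A function with the smaller budget plays the role of $h_1$.

**Algorithm 2 ($\mathrm{Run}(p,S)$, for integers $p\ge0$ and $S\ge1$).** Given the starting point $y^0\in X$, set
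$$\eta=2^{-S},\qquad y=y^0,\qquad l=f(y^0)-2^S,\qquad R=2^S,\qquad\delta_f=\delta_{\mathcal G}=1.$$
Perform at most $14S$ stages, and fail if they are used up. Each stage has one of two types.

- **Reduction, if $R>\eta^2$.** Call $\mathrm{Test}(l+j\delta_f,0)$ for $j=1,\dots,12$, stopping at the first answer other than Empty.
  - If that answer is Point $x$, set $y\leftarrow x$ and $l\leftarrow l+(j-1)\delta_f$. Then halve $R^2$, $\delta_f$ and $\delta_{\mathcal G}$.
  - If all twelve answers are Empty, double $\delta_f$.
- **Certification, if $R=\eta^2$.** Call $\mathrm{Test}(f(y)-\eta^3,[\mathcal G(y)]_+)$.
  - If the answer is Empty and $\mathcal G(y)\le\eta$, *succeed* and return $y$ with the cuts.
  - If the answer is Point, or is Empty with $\mathcal G(y)>\eta$, fail.

In either type of stage, Short$_f$ doubles $\delta_f$ and Short$_{\mathcal G}$ doubles $\delta_{\mathcal G}$.

For a growth pair $(\gamma,\mu)$, define $W=c_fT_f+c_{\mathcal G}T_{\mathcal G}$ and the logarithmic scale
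$$\Lambda=\log\max\Big\{\mu,\ \frac{16}\mu,\ \gamma,\ \frac1\gamma,\ |f(y^0)-f^*|+\gamma[\mathcal G(y^0)]_+\Big\}.$$
Note that $W\ge1$ and $\Lambda\ge2$.

**Proposition 5.1.** *$\mathrm{Run}(p,S)$ costs $O(2^pS)$, and every successful run returns a $2^{-S}$-certificate. The run succeeds whenever $2^p\ge16W$ and $S\ge\Lambda$.*

The final method searches over $p$ and $S$.

**Algorithm 3 (Restarted prox-level sliding).** Set $\bar r=0$. Interleave two threads, always giving the next oracle call to the thread that has spent less, with ties going to A.

- Thread A executes $\mathrm{Run}(p,2^r)$ for all $p\ge0$ and $r\ge1$, in nondecreasing order of $2^{p+r}r^2$.
- Thread B executes $\mathrm{Run}(p,2^{\bar r+1})$ for $p=0,1,2,\dots$, starting over whenever $\bar r$ changes.

Whenever a run with $S=2^r$ and $r>\bar r$ succeeds, set $\bar r=r$ and make its point and certificate the current output.

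**Theorem 5.1.** *Let Assumptions 1 and 2 hold. For every growth pair $(\gamma,\mu)$ and every $\varepsilon\in(0,1)$, the output of Algorithm 3 is $\varepsilon$-optimal, and remains so, after a total cost of at most*
$$O(1)\left[c_fk_f\Big(1+\sqrt{\frac{L_f}{\mu}}\Big)+c_{\mathcal G}k_{\mathcal G}\Big(1+\sqrt{\frac{\gamma L_{\mathcal G}}{\mu}}\Big)\right]\Xi,\qquad \Xi:=\log\frac1\varepsilon+\Lambda\log^2\Lambda. \tag{5.1}$$
*From then on, the output carries an $\eta$-certificate with $\eta\le\varepsilon$.*

**Corollary 5.1.**

1. *Under the assumptions of [1] and with unit prices, the total number of calls is*
$$O\Big(\big(k_f+k_{\mathcal G}+k_f\sqrt{L_f/\mu^*}+k_{\mathcal G}\sqrt{\|\lambda^*\|_1L_{\mathcal G}/\mu^*}\,\big)\,\Xi\Big).$$
2. *If $c_{\mathcal G}/c_f$ is within a constant factor of $T_f/T_{\mathcal G}$, the method makes $O(T_f\Xi)$ objective calls and $O(T_{\mathcal G}\Xi)$ constraint calls.*

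The proofs are in Subsection 5.1. We add three comments.

First, up to an absolute constant, the coefficient of $\log(1/\varepsilon)$ in part 1 never exceeds either earlier coefficient in Table 1. It can be smaller than both by an unbounded factor. The hypotheses $\|\lambda^*\|_1\ge1$ and $\hat\mu_1>\mu^*$ are not needed for Theorem 5.1. For smooth functions with a Jacobian oracle, $k_f=k_{\mathcal G}=1$, so there is no factor $m$.

Second, the $\varepsilon$-independent part of $\Xi$ is $\Lambda\log^2\Lambda$, whereas [1] has a plain logarithm of its scale parameters. If the inputs required by [1] are available, interleaving the two methods generates an $\varepsilon$-optimal point within twice the smaller bound. The extra term also disappears if a target $\varepsilon\le2^{-\Lambda}$ is given in advance. In that case, take $S=2\lceil\log(1/\varepsilon)\rceil+2$ and try $p=0,1,2,\dots$. By Proposition 5.1 and (5.3) below, the cost is $O(W\log(1/\varepsilon))$.

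Third, these are worst-case oracle bounds. A test stores $O(n_f+n_{\mathcal G})$ cuts. We make no claim about running time, or about the empirical smoothness averages also studied in [1].

### 5.1 Detailed proofs

**Proof of Proposition 5.1.** By Proposition 3.1, a test costs at most $48(c_fn_f+c_{\mathcal G}n_{\mathcal G})=96\cdot2^p$. A stage uses at most twelve tests and two further evaluations. This gives the cost bound. The success condition is exactly Definition 2.

Now assume $2^p\ge16W$ and $S\ge\Lambda$. Put $U=\mu R^2/16$, which changes with $R$. We show that at the start of every stage
$$E(y)\le6U,\qquad l\le f^*\le l+6U,\qquad\delta_f\le U,\qquad\gamma\delta_{\mathcal G}\le U. \tag{5.2}$$

*Initialization.* Since $16/\mu\le2^S$ and $\mu\le2^S$, initially $2^S\le U\le2^{3S}$. The numbers $E(y^0)$, $|f(y^0)-f^*|$ and $\gamma$ are at most $2^S$. So (5.2) holds.

*A Short answer.* We have $n_f\ge16T_f$ and $n_{\mathcal G}\ge16T_{\mathcal G}$. By Proposition 3.1, Short$_f$ implies
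$$\delta_f<8k_f^2L_fR^2/n_f^2\le\mu R^2/32=U/2.$$
In the same way, Short$_{\mathcal G}$ implies $\gamma\delta_{\mathcal G}<U/2$. Either doubling preserves (5.2).

*Empty answers during reduction.* By (1.2) and (5.2), $\operatorname{dist}^2(y,X^*)\le12U/\mu\le R^2$. The ball therefore contains a solution, and Empty at level $l+j\delta_f$ implies $f^*>l+j\delta_f$. Twelve such answers give $12\delta_f<6U$. So doubling $\delta_f$ preserves (5.2).

*A Point answer during reduction.* Let $x$ be returned at index $j$, and put $l'=l+(j-1)\delta_f$. Then $l'\le f^*$, by (5.2) if $j=1$ and by the preceding Empty answer otherwise. We also have $f(x)\le l'+2\delta_f$ and $\mathcal G(x)\le\delta_{\mathcal G}$. With (2.2), this gives
$$l'\le f^*\le f(x)+\gamma[\mathcal G(x)]_+\le l'+3U.$$
In particular $E(x)\le3U$. Thus (5.2) holds after $U$ and both tolerances are halved.

*Certification cannot fail.* Here $U=\mu\eta^4/16$. If a point were returned, (2.2) would give
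$$f^*\le f(y)-\eta^3+\delta_f+\gamma[\mathcal G(y)]_++\gamma\delta_{\mathcal G}.$$
Then $\eta^3\le E(y)+2U\le8U=\mu\eta^4/2$, which contradicts $\mu\le2^S=1/\eta$.

Moreover, $y$ was produced by a reduction stage with $R^2=2\eta^4$. Applying (5.2) to that stage gives $\mathcal G(y)\le\mu\eta^4/(8\gamma)\le\eta$.

*Number of stages.* It takes $6S$ halvings to bring $R^2$ from $2^{2S}$ to $\eta^4$. These halvings leave $U/\delta_f$ and $U/(\gamma\delta_{\mathcal G})$ unchanged. The two ratios start at no more than $2^{3S}$ and $2^{4S}$, and they stay at least one by (5.2). So at most $7S$ stages double a tolerance. The run succeeds within $13S+1\le14S$ stages. $\square$

**Proof of Theorem 5.1.** By Proposition 4.1 and the definition of $\Lambda$, a $2^{-S}$-certificate for $y$ implies
$$\max\{f(y)-f^*,\mathcal G(y)\}\le2^{\Lambda+2-S}. \tag{5.3}$$
Set
$$p^*=\lceil\log(16W)\rceil,\qquad r^*=\lceil\log\Lambda\rceil,\qquad r_\varepsilon=\big\lceil\log\big(\Lambda+2+\log(1/\varepsilon)\big)\big\rceil.$$
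Since $\bar r$ never decreases, it suffices by (5.3) to bound the cost until $\bar r\ge r_\varepsilon$.

Let $K=2^{p^*+r^*}(r^*)^2$. Up to and including $\mathrm{Run}(p^*,2^{r^*})$, thread A executes only pairs with $2^{p+r}r^2\le K$. Over these pairs,
$$\sum2^{p+r}\le\sum_{r\ge1}2K/r^2\le4K.$$
By Proposition 5.1, we have $\bar r\ge r^*$ once thread A has spent $O(K)$.

After that moment, thread B spends $O(\sum_{p\le p^*}2^{p+r})=O(2^{p^*+r})$ on each value $r=\bar r+1$, because $\mathrm{Run}(p^*,2^r)$ succeeds. Summing over $r\le r_\varepsilon$ gives $O(2^{p^*+r_\varepsilon})$.

The expenditures of the two threads differ by at most one. The total cost is therefore $O(K+2^{p^*+r_\varepsilon})=O(W\Xi)$. $\square$

**Proof of Corollary 5.1.** For part 1, use the growth pair $(2\|\lambda^*\|_1,\mu^*)$. In part 2, both $W=O(c_fT_f)$ and $W=O(c_{\mathcal G}T_{\mathcal G})$ hold. Divide (5.1) by each price. $\square$

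## 6 Limits of oracle separation

In this section, methods are deterministic, start at the origin, and receive values and gradients. The dimension may be as large as needed.

The first result shows that, for a bounded number of pieces, neither square root in (5.1) can be improved. It is a direct reduction to the classical smooth lower bound [13, 14]; compare also [7].

**Proposition 6.1.** *Fix $\lambda,\mu>0$. Consider smooth problems with multiplier $\lambda$ and growth pair $(2\lambda,\mu)$. In the worst case, finding an $\varepsilon$-optimal point takes at least*
$$\frac{\sqrt\kappa}{6}\ln\frac{\mu}{2(1+\lambda)\varepsilon}-1$$
*objective calls if $\kappa:=L_f/\mu\ge9$. The same bound holds for constraint calls if $\kappa:=\lambda L_{\mathcal G}/(2\mu)\ge9$. Each bound holds even when the other oracle is free.*

The second result shows that the side information in Corollary 5.1(2) cannot be dropped.

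**Theorem 6.1.** *Let $\kappa\ge9$, and fix a deterministic method that may know $\kappa$. There are two problems with $k_f=2$, $k_{\mathcal G}=1$, $L_f=2\kappa^2$ and $L_{\mathcal G}=\kappa$ that have the following properties.*

1. *Each has a unique multiplier $\lambda\ge1$ and a growth pair $(2\lambda,\mu)$ with $\Lambda=O(\log\kappa)$.*
2. *The first has $T_f\le5$, and the second has $T_{\mathcal G}\le3$.*
3. *If the method returns a $10^{-4}$-optimal point on both, it makes at least $\lfloor\sqrt\kappa\rfloor/2$ objective calls on the first, or at least that many constraint calls on the second.*

On these problems $\Xi$ is polylogarithmic in $\kappa$. Hence no deterministic parameter-free method guarantees both $O(T_f\Xi)$ objective calls and $O(T_{\mathcal G}\Xi)$ constraint calls. Theorem 5.1 nevertheless attains any prescribed weighted sum of the two.

### 6.1 Detailed proofs

We include the classical construction in the form that we need.

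**Lemma 6.1.** *Let $\kappa\ge9$. Suppose a deterministic rule chooses $x_1,\dots,x_N\in\mathbb R^{2N}$ from the values and gradients of $h$ at earlier points. There is a quadratic $h$ with $I\preceq\nabla^2h\preceq\kappa I$, $\min h=0$ and $h(0)\le\kappa$ such that*
$$h(x_j)\ge\tfrac12e^{-6N/\sqrt\kappa}\qquad(1\le j\le N).$$

*Proof.* Put $\beta=(\kappa-1)/4$ and $\xi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\beta(1-\xi)^2=\xi$. Let $M$ be the $N\times N$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\xi)$. Then $0\preceq M\preceq4I$ and $(I+\beta M)(\xi,\dots,\xi^N)^\top=\beta e_1$.

For a matrix $V$ with orthonormal columns $v_1,\dots,v_N$, define
$$h(x)=\tfrac12\|x\|^2+\tfrac\beta2\langle V^\top x,MV^\top x\rangle-\beta\langle v_1,x\rangle+\tfrac{\beta\xi}2.$$
Its minimum is zero, attained at $x^*=\sum_j\xi^jv_j$.

Once $x_j$ is chosen, pick $v_j$ orthogonal to $x_1,\dots,x_j$ and to $v_1,\dots,v_{j-1}$. The value and gradient at $x_j$ then depend only on $v_1,\dots,v_j$, so the construction is consistent. Finally,
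$$h(x_j)\ge\tfrac12\langle x_j-x^*,v_j\rangle^2=\tfrac12\xi^{2j},\qquad \ln(1/\xi)\le\frac2{\sqrt\kappa-1}\le\frac3{\sqrt\kappa}.\qquad\square$$

**Proof of Proposition 6.1.** Use variables $(x,\tau)$ with $|\tau|\le\lambda/\mu$, and let $h$ be a quadratic from Lemma 6.1.

For objective calls, take $f=\mu h(x)+\lambda\tau$ and $\mathcal G=-\tau$. Then $E=\mu h+\lambda|\tau|$.

For constraint calls, take $f=\lambda\tau$ and $\mathcal G=2\mu h(x)/\lambda-\tau$. Then
$$E=2\mu h+|2\mu h-\lambda\tau|\ge\max\{2\mu h,\lambda|\tau|\}\ge\mu h+\lambda|\tau|/2.$$

In both cases the solution is $(x^*,0)$, the multiplier is $\lambda$, and (1.2) holds because $\lambda|\tau|\ge\mu\tau^2$. An $\varepsilon$-optimal point has $\mu h(x)\le(1+\lambda)\varepsilon$. Only one of the two oracles depends on $h$. Apply Lemma 6.1 to the calls to that oracle followed by the output point. $\square$

**Proof of Theorem 6.1.** Let $N=\lfloor\sqrt\kappa\rfloor$, $\omega=1/(100\kappa)$ and $X=\mathbb R^{2N+1}$. Write $H(x,\tau)=h(x)+\tau^2/2$, with $h$ to be chosen by Lemma 6.1. Take $\lambda=\kappa^2$ for the first problem and $\lambda=1$ for the second. In each, set $\mu=\kappa+\lambda$ and
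$$\mathcal G=H-\omega^2/2,\qquad f=\max\big\{2\kappa H,\ \ \kappa H+\mu(2\omega^2-\omega\tau)\big\}.$$
The objective oracle returns the gradient of the first maximal branch.

*Parameters.* At $(x^*,\omega)$ we have $\mathcal G=0$, and the second branch is strictly larger. Bounding $f$ below by that branch gives
$$f+\lambda\mathcal G\ge f(x^*,\omega)+\mu\big(h(x)+(\tau-\omega)^2/2\big).$$
So $(x^*,\omega)$ is the unique solution, $\lambda$ is a multiplier, and $(2\lambda,\mu)$ is a growth pair. The multiplier is unique because $f$ is differentiable at the solution and $\nabla\mathcal G\ne0$ there. Every quantity in the definition of $\Lambda$ is bounded by a polynomial in $\kappa$. This proves part 1.

By (1.4), the first problem has $T_f\le2(1+\sqrt2)$ and the second has $T_{\mathcal G}\le1+\sqrt2$. This proves part 2.

*Indistinguishability.* Put $\nu=\mu/\kappa\le2\kappa$. Wherever the second branch is maximal,
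$$h(x)\le\nu(2\omega^2-\omega\tau)-\tau^2/2\le(2\nu+\nu^2/2)\omega^2\le3\kappa^2\omega^2<10^{-3}.$$

Run the method with the oracles of $2\kappa H$ and $\mathcal G$. Apply Lemma 6.1 to the $x$-parts of its first $N$ points, counting the output if it stops early. All these points have $h\ge\frac12e^{-6}>10^{-3}$. Both problems therefore give exactly the same answers as this simulated run. Each of these points also has $\mathcal G>10^{-4}$, so none is $10^{-4}$-optimal.

A method that solves both problems thus makes at least $N$ calls, and its first $N$ calls are the same on both. At least half of them go to one oracle, which proves part 3. $\square$

## References

[1] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization II: Function-constrained optimization. arXiv:2609.03251, 2026.

[2] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

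[3] Z. Lin and Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[4] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.

[5] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming* 149, 2015.

[6] L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.

[7] Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022, revised 2026.

[8] A. Zoll and B. Grimmer. A universally optimal primal-dual method for minimizing heterogeneous compositions. arXiv:2503.07566, 2025.

[9] G. Lan. Gradient sliding for composite optimization. arXiv:1406.0919, 2014.

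[10] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.

[11] Y. Wu, Y. Ouyang, Z. Zhang and Q. Luo. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492, 2026.

[12] B. Adcock, M. J. Colbrook and M. Neyra-Nesterenko. Restarts subject to approximate sharpness: A parameter-free and optimal scheme for first-order methods. *Foundations of Computational Mathematics*, 2025.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
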